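# The Minimax Sample Complexity of High-Dimensional Salient Feature Subset Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two distributions on $\mathcal X^d$ differ only through an unknown salient set of $k$ features, which is to be recovered from $n$ samples of each. Tan, Johnson and Willsky gave a sufficient condition that requires $n$ to exceed the square of the table size $m=|\mathcal X|^k$. We determine the minimax sample complexity under their assumptions. Let $\eta$ be the divergence gap, $\delta$ the error probability and $t=\log(\binom dk/\delta)$. For $d\ge2k$ and $\eta$ below a constant, the number of samples that is necessary and sufficient has order**
$$\frac t\eta+\min\left\{\frac{m^{6/7}t^{1/7}}{\eta^{8/7}},\ \frac{m^{7/8}t^{1/8}}{\eta}\right\}.$$
**The constants depend only on the bound on the likelihood ratio. Hence the salient set can be found from polynomially fewer samples than its table has cells. The decoder does not need to know $k$.**

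***Index Terms*—Salient feature subset, Minimax sample complexity, Markov blanket, Sample splitting, Linear codes.**

## I. Introduction

Suppose that a laboratory records a million binary markers on $n$ patients and $n$ controls, and that 30 markers account for every difference between the groups. These markers may interact arbitrarily, and the others may be strongly correlated with them. The 30 markers have about $10^9$ joint configurations. Must the study be large enough to see most of these configurations before the markers can be named?

Tan, Johnson and Willsky [1] formalized this as *salient feature subset recovery*. A set of $k$ out of $d$ features is salient if it retains all of the KL-divergence between the two classes. They assume that every other $k$-set loses at least $\eta$ and that the likelihood ratio is bounded. With $m=|\mathcal X|^k$, their main theorem states that recovery is possible when
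$$n>\max\left\{m^{2/(1-\epsilon)},\ \frac kB\log\frac{d-k}{k}\right\},\tag{1}$$
where $B$ is an infimum of error exponents. Their converse has no term that is exponential in $k$. They left open both this gap and the case of unknown $k$.

We make three contributions. First, we give a decoder that for fixed $\eta$ needs only $O(\ell+m^{6/7}\ell^{1/7})$ samples, where $\ell=\log\binom dk$. It is not told $k$, and it needs no faithfulness condition and no lower bound on cell probabilities. Second, we prove a converse that matches it up to a constant factor, jointly in $|\mathcal X|$, $k$, $d$, $\eta$ and the error probability. Third, we deduce the order of the optimal error exponent.

Feature selection is surveyed in [2], and its formulation through Markov blankets is found in [3]. Gao and Aragam [4] give finite-sample guarantees for Markov boundaries using entropy estimators, under a condition that makes greedy search succeed. In the present model with fixed $\eta$, the divergence estimators of [5], [6] and the median trick yield $O(\ell m/\log m)$ samples. Least squares over all functions of $k$ features yields $O(m+\ell)$. These are the best bounds we know of from earlier methods, and both are nearly linear in $m$. For noiseless Boolean labels, Beretta, Harms and Koch [7] found the sharp rate $(\ell+\sqrt{m\ell})/\varepsilon$ for feature selection to accuracy $\varepsilon$. There a single pair of conflicting labels rules out a set, which cannot happen under a bounded likelihood ratio.

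The exponents $6/7$ and $7/8$ were found by Canonne, Diakonikolas, Kane and Stewart [8] for testing conditional independence of two *bits* given an $m$-valued variable; see [9] for the mutual information version. Comparing two feature sets involves a $2\times m\times m$ table, for which the bound in [8] is of order $m^{4/3}$. We do better by using the fact that one of the two sets is salient. Our statistic is a form of the projected covariance measure of Lundborg, Kim, Shah and Samworth [10], with the sample split inside each cell. Learned test directions are also used for discrete testing in [11]. Our converse takes from [8] the use of heavy and light cells with three matching moments. To obtain the full factor $\log\binom dk$ we combine it with a linear code and a secret-sharing construction in the spirit of [12].

## II. Notation, System Model and Definitions

Let $\mathcal X=\{0,\dots,q-1\}$ with $q\ge2$, and let $V=\{1,\dots,d\}$. For $T\subseteq V$, $x_T$ is a subvector and $P_T$ a marginal. We observe $n$ i.i.d. samples from each of two distributions $P,Q$ on $\mathcal X^d$, independently. A *decoder* is a possibly randomized map from the samples to subsets of $V$. Logarithms are natural. Throughout, $k\ge1$, $d\ge2k$, $0<\delta\le1/8$, and
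$$m=q^k,\qquad \ell=\log\binom dk,\qquad t=\ell+\log\frac1\delta .$$

### A. Saliency as a Regression Property

*Definition 1 (Salient Set [1]):* The *gap* of $T$ is $G(T)=D(P\|Q)-D(P_T\|Q_T)$. A set $S$ is *salient* if $G(S)=0$.

Given a distribution $\mu$ and a function $\theta:\mathcal X^d\to(-1,1)$ with $\mu$-mean $\bar\theta$, put
$$P=\frac{1+\theta}{1+\bar\theta}\,\mu,\qquad Q=\frac{1-\theta}{1-\bar\theta}\,\mu,\qquad \Delta(T)=\min_f\mathbb E_\mu\big(\theta(X)-f(X_T)\big)^2.\tag{2}$$
Every nowhere-zero pair has the *standard representation* $\mu=(P+Q)/2$, $\theta=(P-Q)/(P+Q)$, in which $\bar\theta=0$.

*Lemma 1 (Gap and Residual Variance):* If $|\theta|\le1-\beta$ with $\beta>0$, then
$$\tfrac{27}{16}\,\Delta(T)\le(1+\bar\theta)\,G(T)\le2\beta^{-2}\Delta(T).$$

The proof, in Appendix A, is a Taylor expansion. In particular, $S$ is salient exactly when $\theta$ is a function of $x_S$ on the support of $\mu$.

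### B. Definition of the Decoder

The decoder first merges the two samples. It draws $N\sim\mathrm{Poi}(n)$ and independent uniform signs $Y_1,\dots,Y_N$. It takes $X_i$ to be the next unused sample from $P$ if $Y_i=1$, and from $Q$ otherwise. If either supply runs out, it returns an arbitrary set.

For $R,T\subseteq V$, a score $Z(R,T)$ measures whether $R$ explains something that $T$ misses.

1. For each $a\in\mathcal X^{R}$, list the indices $i$ with $(X_i)_R=a$ in increasing order. Group them into consecutive pairs, discarding any leftover. The first member of each pair is a *training* index and the second is a *test* index.
2. For each test index $i$, let $g_i$ be the mean of the training labels in its $R$-cell.
3. On vectors indexed by the test indices, let $\Pi$ be the orthogonal projection that subtracts the mean within each group sharing a value of $(X_i)_T$. With $Y$ the vector of test labels, set
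$$Z(R,T)=\frac{\langle\Pi g,Y\rangle}{\|\Pi g\|},$$
and set $Z(R,T)=0$ if $\Pi g=0$.

*Definition 2 (Refutation Decoder):* Let $\tau_j=\log(4d\binom dj/\delta)$. A set $T$ is *refuted* if $Z(R,T)>\sqrt{2\tau_{|R|}}$ for some nonempty $R$. The decoder returns an unrefuted set of smallest size.

The set $V$ is never refuted, so an output exists. The only tuning parameter is $\delta$. As in [1], the search is exhaustive.

## III. Conditions for the Recovery of Salient Subsets

### A. Assumptions on the Distributions

Let $\mathcal M$ be the class of nowhere-zero pairs $(P,Q)$ that satisfy the three assumptions of [1] with parameters $\eta,L>0$.

- **A1:** There is a salient set $S$ of size $k$.
- **A2:** $G(T)\ge\eta$ for every $T\ne S$ of size $k$.
- **A3:** $|\log(P_S/Q_S)|\le L$ everywhere.

In the standard representation, A1 and A3 give $1-|\theta|\ge2/(1+e^L)\ge e^{-L}$. Every set of size less than $k$ lies in a $k$-set other than $S$, and $\Delta$ can only decrease when a set grows. Lemma 1 therefore gives
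$$\Delta(T)\ge\gamma:=\tfrac12e^{-2L}\eta\qquad\text{for all }T\neq S\text{ with }|T|\le k.\tag{3}$$

Our results are expressed through
$$I_\eta(n)=\min\left\{n\eta,\ \frac{(n\eta)^8}{m^6\min\{n,m\}}\right\}.\tag{4}$$
The ratio $I_\eta(n)/n$ is nondecreasing in $n$, and the solution of $I_\eta(n)=t$ is
$$n_0=\max\left\{\frac t\eta,\ \min\left\{\frac{m^{6/7}t^{1/7}}{\eta^{8/7}},\ \frac{m^{7/8}t^{1/8}}{\eta}\right\}\right\}.\tag{5}$$

### B. A Fixed Pair of Subsets

We first study one score in the *ideal model*, in which the supplies never run out. Given $N$, the pairs $(X_i,Y_i)$ are then i.i.d., with $X_i\sim\mu$ and $\mathbb E[Y_i\mid X_i]=\theta(X_i)$ in the standard representation.

*Proposition 2 (Error Bounds for One Score):* There is an absolute constant $C_0\ge6$ such that the following hold in the ideal model for all $(P,Q)\in\mathcal M$ and $s>0$.

(a) For every $R$, $\Pr(Z(R,S)>\sqrt{2s})\le e^{-s}$.

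(b) If $T\ne S$, $|T|\le k$ and $I_\gamma(n)\ge C_0s$, then
$$\Pr\big(Z(S,T)\le\sqrt{2s},\ N\le2n\big)\le4e^{-s}.$$

The proof is in Appendix B. The exponent $6/7$ can be understood as follows. For fixed $\eta$ and $n<m$, the evidence against $T$ comes from chains of four samples. The middle two agree on $T$, and each agrees on $S$ with one of the outer two. Since $S$ is salient, the outer labels are unbiased predictions of the middle ones. These chains give a signal of order at least $n^4/m^3$, against noise of order $\sqrt n$. No two samples need to agree on all of $S\cup T$.

### C. An Achievability Result

*Theorem 3 (Main Result: Achievability):* For every $L$ there is a constant $C_L\ge1$ with the following property. If $I_\eta(n)\ge C_Lt$, and in particular if $n\ge C_Ln_0$, then for every pair in $\mathcal M$ the refutation decoder returns $S$ with probability at least $1-\delta$.

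Appendix C derives this from Proposition 2 by a union bound. Compared with (1), the power of $m$ falls from above $2$ to $6/7$, and the distribution-dependent constant $B$ disappears.

A change of decoder is needed for such a uniform guarantee. Take $k=1$, $d=n$ and independent binary features. Let feature 1 be salient with fixed laws, and let feature 2 equal one with probability $1/d$ in both classes. With probability tending to $(1-e^{-1})e^{-1}$, this value appears in the $P$-sample only. The empirical divergence of feature 2 is then infinite, and the decoder of [1], which maximizes empirical divergence, fails with probability bounded away from zero. In this example $B=0$, so the positivity of $B$ asserted in [1] needs a condition beyond A1–A3.

### D. A Matching Converse

*Theorem 4 (Converse):* For every $L$ there are $c_L,\eta_L\in(0,1)$ with the following property. Let $\eta\le\eta_L$. If some decoder has error probability at most $\delta$ on every pair in $\mathcal M$, then $I_\eta(n)\ge c_Lt$, and hence $n\ge c_Ln_0$. The decoder may depend on $k$, $\eta$ and $L$.

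Thus the minimax sample complexity has order $n_0$, and knowing $k$ saves at most a constant factor.

The proof is in Appendix D. Its main difficulty is to have $e^{\Omega(\ell)}$ nearly indistinguishable candidates while *every* wrong set has gap $\eta$, including sets that differ from $S$ in one feature. We index the candidates by the words of a code. We then add a component that is the same for all candidates, and so reveals nothing, but penalizes every set that is not a candidate.

## IV. Specialization to a Fixed Gap

As in [1], now fix $L$ and $\eta$, with $\eta\le\eta_L$. Constants in this section may depend on both. Considering $t\le m$ and $t>m$ separately shows that $n_0$ has order $t+m^{6/7}t^{1/7}$.

*Corollary 5 (Scaling Law):* There are $c,C>0$ such that, along any sequence of parameters with $\ell\to\infty$, the worst-case error probability can be driven to zero if
$$n\ge C\big(\ell+m^{6/7}\ell^{1/7}\big).$$
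It exceeds $1/8$ for every decoder if $n\le c(\ell+m^{6/7}\ell^{1/7})$.

*Proof:* Take $\delta=e^{-\ell}$ in Theorem 3 and $\delta=1/8$ in Theorem 4. ∎

For fixed $q$ and $d$ polynomial in $n$, the largest recoverable $k$ is therefore $(7/6+o(1))\log_qn$. Condition (1) stops at $\frac12\log_qn$.

*Corollary 6 (Optimal Error Decay):* Let $p_n^*$ be the minimax error probability over $\mathcal M$. For a large enough constant $C$ and all $n\ge C(\ell+m^{6/7}\ell^{1/7})$,
$$\log(1/p_n^*)=\Theta\big(\min\{n,\ n^7/m^6\}\big).$$

*Proof:* For large $C$ we have $I_\eta(n)\ge2C_L(\ell+\log8)$. Theorem 3 with $\log(1/\delta)=I_\eta(n)/(2C_L)$ gives $\log(1/p_n^*)\ge I_\eta(n)/(2C_L)$. Theorem 4 with $\delta\downarrow p_n^*$ gives $\log(1/p_n^*)\le I_\eta(n)/c_L$. Finally, $I_\eta(n)$ has the stated order. ∎

In this range, the error decays exponentially in $n$ exactly when $n$ is at least of order $m$.

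## V. Conclusion and Further Work

We determined the sample complexity of salient set recovery for $d\ge2k$ and $\eta\le\eta_L$, up to factors depending only on $L$. We have not optimized the dependence on $L$, and we have not treated $d<2k$. It would also be useful to find structural assumptions under which this rate can be attained without exhaustive search.

## Appendix A: Proof of Lemma 1

Let $\theta_T=\mathbb E_\mu[\theta\mid X_T]$ and $\phi(u)=(1+u)\log\frac{1+u}{1-u}$. Marginalizing (2) gives
$$D(P_T\|Q_T)=\frac{\mathbb E_\mu\phi(\theta_T)}{1+\bar\theta}+\log\frac{1-\bar\theta}{1+\bar\theta}.$$
Hence $(1+\bar\theta)G(T)=\mathbb E_\mu[\phi(\theta)-\phi(\theta_T)]$. For $|u|\le1-\beta$,
$$\phi''(u)=\frac4{(1+u)(1-u)^2}\in\left[\frac{27}8,\ \frac4{\beta^2}\right].$$
Expand $\phi(\theta)$ about $\theta_T$. The linear term has mean zero, and $\mathbb E_\mu(\theta-\theta_T)^2=\Delta(T)$. ∎

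## Appendix B: Proof of Proposition 2

Here $\theta$ also denotes the vector $(\theta(X_i))$ over the test indices. Condition on $N$, all the $X_i$ and the training labels. The test labels are then independent signs with mean vector $\theta$. If $\Pi g\neq0$, Hoeffding's inequality gives, for either choice of sign,
$$\Pr\left(\pm\Big(Z(R,T)-\frac{\langle\Pi g,\theta\rangle}{\|\Pi g\|}\Big)>\sqrt{2s}\right)\le e^{-s}.\tag{6}$$
When $T=S$ we have $\Pi\theta=0$, which proves (a).

For (b), take $R=S$. Write $a$ for a value of $X_S$ (a *cell*) and $b$ for a value of $X_T$ (a *bin*). There are at most $m$ of each. Let $\mu(a,b)$ be their joint law. Cell $a$ has $K_a=\lfloor M_a/2\rfloor$ test indices, where the counts $M_a\sim\mathrm{Poi}(\lambda_a)$ are independent and $\lambda_a=n\mu(a)$. Define
$$W=\|\Pi\theta\|^2,\qquad \omega=\min\Big\{1,\frac{n\gamma}{8m}\Big\},\qquad w=\frac{n\gamma\omega^3}{1600}.$$
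Steps 1–3 show that
$$\Pr(W<w)\le e^{-w/36}.\tag{7}$$

*Step 1: Reduction to independent slots.* Given the counts, cell $a$ places $K_a$ points of height $\theta(a)$ into independent bins drawn from $\mu(\cdot\mid a)$. We have
$$W=\sum_b\min_{f\in\mathbb R}\sum_{i\text{ in bin }b}(\theta_i-f)^2,\tag{8}$$
and deleting points cannot increase this expression.

Call $a$ *common* if $\lambda_a\ge\omega$. For common $a$, write $M_a$ as a sum of $\lceil\lambda_a\rceil$ independent Poisson variables of equal mean $u\in[\omega/2,1]$, called *slots*. Then $K_a$ is at least the number of slots with value at least 2. Each slot has this property with probability at least $u^2/6$, so the expected number of such slots is at least $\lambda_a\omega/12$.

Thin these slots independently so that the expected number retained is exactly $\lambda_a\omega/12$. Keep one point for each retained slot, and delete all other points, including those of cells that are not common. Let $F\le W$ be the resulting value of (8). It is a function of independent slots, each of which is empty or places one point in a bin. The expected number of points from cell $a$ in bin $b$ is $(n\omega/12)\mu'(a,b)$, where $\mu'$ is $\mu$ restricted to the common cells.

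*Step 2: The mean of $F$.* Put
$$v_b=\min_f\sum_a\mu'(a,b)(\theta(a)-f)^2\le\mu'(b).$$
The minimizers can be taken in $[-1,1]$, and the cells that are not common have mass at most $m\omega/n\le\gamma/8$. By (3), $\gamma\le\sum_bv_b+4\gamma/8$. The bins with $n\mu'(b)<\omega$ contribute at most $\gamma/8$ to this sum. Therefore
$$\sum_{b:\ n\mu'(b)\ge\omega}v_b\ge3\gamma/8.\tag{9}$$

Fix $b$. Let $p_i$ be the probability that slot $i$ places a point in $b$, and let $\nu_b=\sum_ip_i=n\omega\mu'(b)/12$. A bin holding $j$ points contributes $1/j$ times the sum of the squared height differences over its pairs. Given that two specified slots land in $b$, the conditional mean of $j$ is at most $2+\nu_b$. By Jensen's inequality, the expected contribution of $b$ is at least
$$\frac{\sum_{i<i'}p_ip_{i'}(\theta_i-\theta_{i'})^2}{2+\nu_b}=\frac{\nu_b}{2+\nu_b}\cdot\frac{n\omega}{12}\,v_b .$$
The bins in (9) have $\nu_b\ge\omega^2/12$, so $\nu_b/(2+\nu_b)\ge\omega^2/25$. It follows that $\mathbb EF\ge n\gamma\omega^3/800=2w$.

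*Step 3: Concentration.* We use an inequality of McDiarmid and Reed [13]. Let $H\ge0$ be a function of independent variables, and let $H_i$ be its infimum over the $i$th variable. If $H-H_i\le1$ for all $i$ and $\sum_i(H-H_i)\le AH$, then for $z>0$,
$$\Pr(H\le\mathbb EH-z)\le\exp\left(-\frac{z^2}{2(A\,\mathbb EH+z/3)}\right).$$

For $F$, the infimum over a slot is attained by emptying it. Deleting point $i$ from a bin with $j\ge2$ points and mean height $f$ lowers $F$ by $\frac j{j-1}(\theta_i-f)^2$. This equals $\frac{j-1}j$ times the squared distance from $\theta_i$ to the mean of the other points, so it is at most 4. The decrements sum to at most $2F$. Taking $H=F/4$, $A=2$ and $z=\mathbb EH/2$ gives $\Pr(F\le\mathbb EF/2)\le e^{-\mathbb EF/72}$. This proves (7).

*Step 4: Training noise.* Condition on $N$ and the $X_i$, with $N\le2n$. At most $m_n:=\min\{n,m\}$ cells have $K_a\ge1$. Put $\xi=g-\theta$.

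Because $S$ is salient, all $K_a$ training labels in cell $a$ have mean $\theta(a)$. On the $K_a$ test indices of that cell, $\xi$ therefore equals $\zeta_a/\sqrt{K_a}$, where the $\zeta_a$ are independent and satisfy $\mathbb Ee^{u\zeta_a}\le e^{u^2/2}$ for all real $u$.

The inner product $\langle\Pi\theta,\xi\rangle$ is a linear combination of the $\zeta_a$. By Cauchy–Schwarz within each cell, its squared coefficients sum to at most $W$. Also $\|\xi\|^2=\sum_a\zeta_a^2$. With $\Gamma$ an independent standard normal variable,
$$\mathbb Ee^{\zeta_a^2/4}=\mathbb Ee^{\zeta_a\Gamma/\sqrt2}\le\mathbb Ee^{\Gamma^2/4}=\sqrt2.$$
Two Chernoff bounds show that, with probability at least $1-2e^{-s}$,
$$\langle\Pi\theta,\xi\rangle\ge-\sqrt{2sW},\qquad\|\xi\|^2\le2m_n+4s.\tag{10}$$

*Step 5: Conclusion.* Let $y=n\gamma$. Then $y\le n$, since $\gamma\le\Delta(T)\le1$. The number $w$ is at least an absolute constant times $w_0=\min\{y,y^4/m^3\}$.

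If $y\ge m$, then $w_0=y\ge m_n$. If $y<m$, then $w_0=y^4/m^3\le y\le m_n$. In both cases $\min\{w_0,w_0^2/m_n\}\ge I_\gamma(n)$. A large enough $C_0$ thus ensures
$$\min\{w,\ w^2/m_n\}>512s.$$

Suppose that $W\ge w$ and that (10) holds. Then
$$\langle\Pi g,\theta\rangle=W+\langle\Pi\theta,\xi\rangle\ge W/2,\qquad \|\Pi g\|\le\sqrt W+\|\xi\|\le4\max\{\sqrt W,\sqrt{m_n}\}.$$
So $\Pi g\ne0$, and
$$\frac{\langle\Pi g,\theta\rangle}{\|\Pi g\|}\ge\frac18\min\left\{\sqrt W,\frac W{\sqrt{m_n}}\right\}>2\sqrt{2s}.$$
By (6), $Z(S,T)>\sqrt{2s}$ except with probability $e^{-s}$. Adding the failure probabilities of (7) and (10) proves (b). ∎

## Appendix C: Proof of Theorem 3

Let $s=\log(16d\binom dk/\delta)$, so that $\tau_k\le s\le3t$. Take $C_L=3C_0(2e^{2L})^8$. Then
$$I_\gamma(n)\ge(\gamma/\eta)^8I_\eta(n)\ge C_0s,$$
and in particular $n\ge6s$.

Couple the decoder with the ideal model. The demand on each supply is $\mathrm{Poi}(n/2)$, so a supply runs out with probability at most $2e^{-n/6}\le\delta/4$. Otherwise the two models agree and $N\le2n$.

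By Proposition 2(a), the probability that $S$ is refuted is at most $\sum_{j=1}^d\binom dje^{-\tau_j}=\delta/4$.

There are at most $(k+1)\binom dk\le d\binom dk$ sets $T\ne S$ with $|T|\le k$. By Proposition 2(b), the probability that $N\le2n$ and one of them is unrefuted is at most $4d\binom dke^{-s}=\delta/4$.

Outside these three events, $S$ is the unique smallest unrefuted set. ∎

## Appendix D: Proof of Theorem 4

Set $h=\min\{\frac1{10},\frac12\tanh(L/4)\}$ and $\eta_L=h^4/600$. Fix a decoder with error at most $\delta$ on $\mathcal M$.

*Step 1: Two preliminaries.* Call $(\mu,\theta)$ *admissible for* a $k$-set $S$ if $|\theta|\le2h$, $\theta$ is a function of $x_S$ on the support of $\mu$, and $\Delta(T)>\eta$ for all other $k$-sets $T$.

The decoder has error at most $\delta$ on the pair (2) built from any admissible $(\mu,\theta)$. To see this, extend $\theta$ to a function of $x_S$ on all of $\mathcal X^d$, still bounded by $2h$, and mix a small amount of the uniform law into $\mu$. The resulting pair is nowhere zero. It satisfies A1 and A2 by Lemma 1, and A3 because $2\log\frac{1+2h}{1-2h}\le L$. The error probability is continuous in $(P,Q)$, so we may let the amount tend to zero.

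Next, suppose that $J\ge2$ laws have pairwise KL-divergences at most $K$, and that a rule identifies each with error at most $\epsilon\le1/4$. Under the first law, some other index is returned with probability at most $\epsilon/(J-1)$. Under its own law, that index is returned with probability at least $3/4$. Data processing gives
$$K\ge\tfrac34\log\frac{J-1}\epsilon-\log2\ \ge\ \tfrac18\log\frac J\epsilon.\tag{11}$$

*Step 2: The first term of (4).* Let $\mu$ be uniform on $\{0,1\}^d$. For each $k$-set $S$, the function $\theta=\sqrt{2\eta}\,(-1)^{\sum_{i\in S}x_i}$ is admissible. Bounding KL by $\chi^2$, the divergence between two such models is at most $8\eta$ for each of the $2n$ samples. By (11),
$$n\eta\ge t/128.\tag{12}$$

It remains to bound the second term of (4). Let $c_1=h^4/20000$. If $n\eta\ge c_1m$, that term is at least $c_1^7n\eta$ and we are done. So assume $n\eta<c_1m$. Together with (12), this gives
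$$n\ge8t,\qquad m\ge10^6t\ge16k.$$
We take $k\ge2$ and return to $k=1$ at the end.

*Step 3: The candidates.* Put $\kappa=k-1$, $r=\lfloor\log_2(d/k)\rfloor\ge1$ and $\mathbb A=\mathbb F_2^r$. Name $1+\kappa2^r\le d$ of the features $0$ and $(j,a)$, for $1\le j\le\kappa$ and $a\in\mathbb A$. The features with a given $j$ form *group* $j$. All remaining features are identically zero. For $u\in\mathbb A^\kappa$ let
$$S_u=\{0\}\cup\{(j,u_j):1\le j\le\kappa\}.$$

Let $\mathcal C\subseteq\mathbb A^\kappa$ be a maximal $\mathbb F_2$-linear subspace in which every nonzero word has more than $\kappa/10$ nonzero entries. We bound its size by the Gilbert–Varshamov argument. At most $2^{0.47\kappa}2^{r\kappa/10}\le2^{0.6r\kappa}$ words have at most $\kappa/10$ nonzero entries. By maximality, their translates by $\mathcal C$ cover $\mathbb A^\kappa$. Hence $|\mathcal C|\ge2^{0.4r\kappa}$. Since $\ell\le k\log(ed/k)\le5r\kappa$,
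$$|\mathcal C|\ge2,\qquad\log|\mathcal C|\ge\ell/20.\tag{13}$$

*Step 4: The random model.* For $u\in\mathcal C$ we construct a function $\theta$ and a finite measure $\Lambda$ with total mass $|\Lambda|$, and we set $\mu=\Lambda/|\Lambda|$. The measure is a sum of three parts.

(i) *Secret sharing, with mass $8n$.* Draw independent uniform bits $U_1,\dots,U_\kappa$. Independently, draw $(B_1,\dots,B_\kappa)$ uniformly from the binary dual $\mathcal C^\perp$. Set
$$x_0=0,\qquad x_{j,a}=U_j+\langle a,B_j\rangle\bmod2,\qquad\theta=h(-1)^{\sum_jU_j}.$$
For every $v\in\mathcal C$ we have $\sum_jx_{j,v_j}=\sum_jU_j\bmod 2$. So on this part $\theta$ is a function of $x_{S_v}$.

(ii) *Two atoms, with mass $n$ each.* One is the zero vector, with $\theta=h$, which is consistent with (i). The other has $x_0=1$ and all other entries zero, with $\theta=-h$.

(iii) *Clouds.* A *$j$-edge* is a pair of vectors in $\mathcal X^{\{0,\dots,\kappa\}}$ that have nonzero entry $0$, agree outside entry $j$, and take the values $2i,2i+1$ in entry $j$ for some $i$. For fixed $j\in\{1,\dots,\kappa\}$, the $j$-edges are disjoint, and there are $(q-1)\lfloor q/2\rfloor q^{k-2}\ge m/6$ of them.

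Choose $M=\kappa\lfloor m/(16\kappa)\rfloor\in[m/32,m/16]$ pairwise disjoint edges that avoid $(1,0,\dots,0)$, with $M/\kappa$ for each $j$. A greedy choice works, because at most $2M+1<m/6$ vectors are ever blocked. This choice does not depend on $u$.

The *cloud* of a chosen $j$-edge consists of the following vectors $x$. The feature $x_0$ equals entry $0$ of the edge. For $j'\ne j$, all features of group $j'$ equal entry $j'$ of the edge. The features of group $j$ range freely over $\{2i,2i+1\}$, and we code them by signs $(z_a)_{a\in\mathbb A}$. For any $v$, the value $x_{S_v}$ identifies the cloud and the sign $z_{v_j}$.

Put
$$\rho=\min\Big\{\frac nM,\frac12\Big\},\qquad\lambda=\frac{600\,n\eta}{h^4M}\le1.$$
The clouds receive their parameters independently. With probability $\rho$ a cloud is *heavy*, with mass 1 and $\sigma=1$. Otherwise it is *light*, with mass $\lambda$ and $\sigma$ uniform on $\{0,\sqrt2\}$. Each cloud also draws independent uniform signs $\varepsilon$ and $(\varepsilon_a)_{a\in\mathbb A}$.

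Given these parameters, let a label $Y$ and the sign $z_{u_j}$ have joint law
$$p(y,z)=\tfrac14\big(1+h\sigma\varepsilon\,y+h\sigma\varepsilon_{u_j}z+h^2\varepsilon\varepsilon_{u_j}yz\big).\tag{14}$$
Let the other $z_a$ be independent of this pair and of each other, with means $h\varepsilon_a$. On the cloud, $\Lambda$ is the mass times the law of $(z_a)$, and $\theta=\mathbb E[Y\mid z_{u_j}]$. Then
$$|\theta|\le\frac{\sqrt2h+h^2}{1-\sqrt2h}\le2h.$$
In a heavy cloud (14) factorizes, so the law of $(Y,(z_a))$ does not depend on $u$. In a light cloud $|\mathrm{Cov}(\theta,z_{u_j})|=h^2|1-\sigma^2|=h^2$, so $\mathrm{Var}\,\theta\ge h^4$.

*Step 5: Admissibility.* By construction, $\theta$ is a function of $x_{S_u}$ on the support of $\Lambda$. Let $\mathcal E$ be the event that both of the following hold:

- At most $3n$ clouds are heavy.
- For each $v\in\mathcal C\setminus\{u\}$, at least $M/40$ light clouds have a direction $j$ with $v_j\ne u_j$.

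The expected number of heavy clouds is at most $n$. For each $v$, more than $M/10$ clouds have such a direction, and each is light with probability at least $1/2$. Chernoff and Hoeffding bounds give
$$\Pr(\mathcal E^c)\le e^{-n}+|\mathcal C|e^{-M/80}\le2e^{-2t}.$$
On $\mathcal E$ we have $|\Lambda|\le13n+\lambda M\le14n$.

The quantity $|\Lambda|\Delta(T)=\min_f\sum_x\Lambda(x)(\theta(x)-f(x_T))^2$ is at least the sum of the corresponding minima over part (i), part (ii) and the individual clouds. Every $k$-set $T\ne S_u$ falls under one of four cases.

1. *$T$ omits feature $0$.* It cannot separate the two atoms, which contribute $2nh^2$.
2. *$T$ misses a group $j$.* In (i), $U_j$ is independent of $x_T$ and the other $U_{j'}$. So $\theta$ has conditional mean zero, and (i) contributes $8nh^2$.
3. *$T=S_v$ with $v\notin\mathcal C$.* In (i), $x_T$ is independent of $(B_j)$, and $\sum_j\langle v_j,B_j\rangle$ is a uniform bit. Again $\theta$ has conditional mean zero, and (i) contributes $8nh^2$.
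4. *$T=S_v$ with $v\in\mathcal C\setminus\{u\}$.* In each light cloud with $v_j\ne u_j$, $x_T$ is independent of $\theta$. On $\mathcal E$ these clouds contribute at least $(M/40)\lambda h^4=15n\eta$.

In every case $\Delta(T)>\eta$. Thus on $\mathcal E$ the model is admissible for $S_u$.

*Step 6: The decoder identifies $u$.* Observe a Poisson process of labelled points $(x,y)$ with intensity $\Lambda(x)(1+y\theta(x))/2$. Let $\mathbb P_u$ be its law, averaged over the cloud parameters.

Given the parameters and the two label counts, the points with labels $+1$ and $-1$, taken in random order, are i.i.d. from the laws $P$ and $Q$ in (2). Each count has mean at least $2n$, so both are at least $n$ except with probability $2e^{-n/4}\le2e^{-2t}$.

Running the decoder on $n$ points of each label therefore identifies $u$ with error at most $\delta+4e^{-2t}\le2\delta$. By (11) and (13),
$$\max_{u,v\in\mathcal C}D(\mathbb P_u\|\mathbb P_v)\ge\tfrac18\log\frac{|\mathcal C|}{2\delta}\ge\frac t{160}.\tag{15}$$

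*Step 7: The divergence.* Parts (i) and (ii) do not depend on $u$, and the clouds are disjoint and independent. So $D(\mathbb P_u\|\mathbb P_v)$ is a sum over the clouds with $u_j\ne v_j$.

Fix such a cloud and list its points in random order. Given their number $i$, the signs $z_a$ with $a\notin\{u_j,v_j\}$ are independent of the rest of the data. Their law depends neither on the hypothesis nor on whether the cloud is heavy, so they can be discarded. What remains is a list of $i$ triples $(y,z_{u_j},z_{v_j})$.

Let $f_0$ be the law of this list in a heavy cloud, and let $f_u,f_v$ be its laws in a light cloud under $u$ and $v$. Under $u$, a given list of length $i$ has probability
$$\frac{\rho e^{-1}f_0+(1-\rho)e^{-\lambda}\lambda^if_u}{i!}.$$

For $i\le3$ we have $f_u=f_0=f_v$. Indeed, denote the three nonconstant coefficients in (14) by $\alpha_1,\alpha_2,\alpha_3$. After averaging over the signs, the only monomials of degree at most three that survive are
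$$1,\qquad\alpha_1^2=\alpha_2^2=h^2\sigma^2,\qquad\alpha_3^2=h^4,\qquad\alpha_1\alpha_2\alpha_3=h^4\sigma^2,$$
and $\mathbb E\sigma^2=1$ for both heavy and light clouds.

Since $h\le1/10$, eight times the probability of any triple lies in $[1/2,3/2]$, whatever the parameters. Hence $8^if_0$, $8^if_u$ and $8^if_v$ all lie in $[2^{-i},(3/2)^i]$. Bound KL by $\chi^2$, and keep only the heavy term in the denominator. The cloud then contributes at most
$$\frac e\rho\sum_{i\ge4}\frac{(9\lambda^2/2)^i}{i!}\le\frac{250\lambda^8}\rho .$$
Summing over the clouds and using $M\ge m/32$,
$$D(\mathbb P_u\|\mathbb P_v)\le\frac{250M^2\lambda^8}{\min\{n,M/2\}}\le C'\,\frac{(n\eta)^8}{m^6\min\{n,m\}},$$
where $C'$ depends only on $h$. With (12) and (15), this gives $I_\eta(n)\ge c_Lt$.

*The case $k=1$.* Use one group and no feature $0$. Take $\kappa=1$, $r=\lfloor\log_2d\rfloor$, $\mathcal C=\mathbb A$ and $S_u=\{(1,u)\}$, so that (13) holds. Replace parts (i) and (ii) by an atom of mass $10n$ at the zero vector, with $\theta=0$. Take the edges $\{2i,2i+1\}$ for $1\le i\le M=\lfloor m/16\rfloor$. Every feature outside $S_u$ is independent of $\theta$ within each cloud, so the argument of case 4 covers all $T\ne S_u$. The rest is unchanged. ∎

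## References

[1] V. Y. F. Tan, M. Johnson, and A. S. Willsky, "Necessary and sufficient conditions for high-dimensional salient feature subset recovery," in *Proc. IEEE ISIT*, 2010, pp. 1388–1392.

[2] I. Guyon and A. Elisseeff, "An introduction to variable and feature selection," *J. Mach. Learn. Res.*, vol. 3, pp. 1157–1182, 2003.

[3] D. Koller and M. Sahami, "Toward optimal feature selection," Stanford InfoLab, Tech. Rep., 1996.

[4] M. Gao and B. Aragam, "Efficient Bayesian network structure learning via local Markov boundary search," in *Proc. NeurIPS*, 2021. arXiv:2110.06082.

[5] Y. Han, J. Jiao, and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124, 2016.

[6] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[7] L. Beretta, N. Harms, and C. Koch, "Feature selection and junta testing are statistically equivalent," in *Proc. SODA*, 2026. arXiv:2505.04604.

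[8] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing conditional independence of discrete distributions," in *Proc. STOC*, 2018. arXiv:1711.11560.

[9] J. Seyfried, S. Sen, and M. Tomamichel, "Testing (conditional) mutual information," arXiv:2506.03894, 2025.

[10] A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth, "The projected covariance measure for assumption-lean variable significance testing," arXiv:2211.02039, 2022.

[11] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," arXiv:2306.11085, 2023.

[12] J. L. Massey, "Minimal codewords and secret sharing," in *Proc. 6th Joint Swedish-Russian Int. Workshop on Information Theory*, 1993.

[13] C. McDiarmid and B. Reed, "Concentration for self-bounding functions and an inequality of Talagrand," *Random Structures & Algorithms*, vol. 29, no. 4, pp. 549–557, 2006.
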